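# An elementary proof of the central limit theorem for the $L_p$ distance of a kernel density estimator in length-biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be the kernel estimator of Jones (1991) for length-biased data. Using strong approximation, Fakoor and Zamini (2017) proved that $I_n(p)=\int_0^T|f_n-f|^p\,d\mu$ is asymptotically normal for $1<p<\infty$. We give a short, self-contained proof, in which one Taylor expansion compares the sample with a Poisson sample and Lyapunov's theorem gives the limit. We assume a continuous weight, a bounded second-order kernel with compact support, and bandwidths with $nh_n^2\to\infty$ and $nh_n^4\to0$. We also assume that $f''$ is bounded and $f(x)\le Cx^3$ on some $[0,\tau]$ with $\tau>T$. These conditions follow from theirs. Under the same conditions, their theorem for the empirical version of $I_n(p)$ extends from even integers to all $1<p<\infty$.

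**Keywords:** Central limit theorem; kernel density estimator; length-biased data; $L_p$ distance; Poissonization.

**Mathematics Subject Classification:** 62G07; 62G20; 60F05.

## 1. Introduction

Under length-biased sampling, large items are over-represented in proportion to their size. Jones (1991) corrected for this with a kernel estimator $f_n$ that weights each observation by the reciprocal of its value. We study the limit distribution of its global error

$$I_n(p)=\int_0^T|f_n(x)-f(x)|^p\,d\mu(x),\qquad 1<p<\infty .$$

For ordinary samples, the case $p=2$ was treated by Bickel and Rosenblatt (1973) and Hall (1984). Two methods are available for general $p$.

The first is strong approximation. Csörgő and Horváth (1988) replaced the empirical process by a Gaussian process and proved a limit theorem for the resulting functional; see also Lopuhaä and Musta (2018). Fakoor and Zamini (2017) carried this over to length-biased data. Their proof rests on the invariance principle of Horváth (1985), and hence on the construction of Komlós et al. (1975). For the Gaussian limit theorem it refers to Csörgő and Horváth (1988).

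The second is Poissonization, brought to this problem by Horváth (1991) and developed by Beirlant and Mason (1995) and Giné et al. (2003). In its usual form it combines Berry–Esseen type bounds, a limit theorem for one-dependent sums taken jointly with the Poisson count, and a de-Poissonization lemma. Zaitsev (2014) gives a detailed account, and Owusu (2026) a recent application. The closest result for weighted kernel sums that we know is that of Lee et al. (2013). It allows $p=1$ and non-smooth functions, but requires a variance function bounded away from zero and weights with bounded conditional moments of order $2p+2$. Here the variance function vanishes at the origin, and the weights may have an infinite fifth moment.

Our proof uses a Poisson sample but none of the auxiliary theorems of either method. Its only outside tools are Lyapunov's theorem, characteristic functions and basic properties of the Poisson process. It rests on three observations.

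1. With probability tending to one, no observation lies below $n^{-1/4}$. Above this level, the scaled error is exactly a sum of small i.i.d. terms, times a harmless scalar factor.
2. This sum differs from a locally dependent Poisson process by one random multiple of $f$ and a remainder that is negligible in mean square. The bias, the estimated mean and the fixed sample size are thus handled together.
3. The multiple of $f$ has no first-order effect, because the derivative of $|z|^p$ is odd.

The individual devices are not new. Coupling a sample with its Poisson version is standard, for example in geometric probability (Penrose and Yukich 2001). The cancellation in the third observation is the one that lets Csörgő and Horváth (1988) pass from a Wiener process to a Brownian bridge, as Lopuhaä and Musta (2018) explain. We also use the blocks of Bernstein (1927), a continuous form of the replacement method of Lindeberg (1922), and a leave-one-out computation of the kind found in Rogers and Wagner (1978).

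Section 2 gives the notation and assumptions. Section 3 contains the two theorems, and the Appendix proves the lemmas they use.

## 2. Preliminaries

Let $f$ be a density on $(0,\infty)$ with finite mean $\nu$, extended by zero to the rest of the line. Let $Y,Y_1,Y_2,\dots$ be independent, with distribution function $G$ and density $g(t)=tf(t)/\nu$. Write $G_n$ for the empirical distribution of $Y_1,\dots,Y_n$, and put

$$\nu_n^{-1}=\frac1n\sum_{i=1}^n\frac1{Y_i},\qquad dF_n(y)=\frac{\nu_n}{y}\,dG_n(y).$$

Jones' estimator, with kernel $K$ and bandwidth $h=h_n$, is

$$f_n(x)=\frac1h\int K\Big(\frac{x-y}{h}\Big)\,dF_n(y). \tag{1}$$

### Assumptions

Fix $0<T<\tau<\infty$.

**C.** $d\mu(t)=w(t)\,dt$, with $w$ nonnegative and continuous on $[0,\tau]$.

**K.** $K$ is a bounded Borel function vanishing outside some interval $(-A,A)$, with $\int K(t)\,dt=1$ and $\int tK(t)\,dt=0$.

**F.** On $[0,\tau]$, $f''$ exists and is bounded, and $f(x)\le Cx^3$ for some constant $C$.

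**H.** $nh^2\to\infty$ and $nh^4\to0$.

Let

$$v(x)=\frac{\nu f(x)}x,\qquad \kappa=\int K^2(t)\,dt,\qquad r(u)=\frac1\kappa\int K(t)K(t+u)\,dt,$$

with $v(x)=0$ for $x\le0$. Let $(N,N_u)$ be a Gaussian pair with standard normal marginals and correlation $r(u)$. Define

$$m(p)=E|N|^p\,\kappa^{p/2}\int_0^Tv^{p/2}w\,dx,\qquad \sigma^2(p)=\sigma_1^2\,\kappa^p\int_0^Tv^pw^2\,dx,$$

where $\sigma_1^2=\int\operatorname{Cov}(|N|^p,|N_u|^p)\,du$.

For the particular weight

$$w(x)=(x/\nu)^{p/2}f(x), \tag{2}$$

the empirical version of $I_n(p)$ is

$$J_n(p)=\int_0^T|f_n(x)-f(x)|^p\,(x/\nu_n)^{p/2}\,dF_n(x).$$

**Remark.** The hypotheses of either theorem of Fakoor and Zamini (2017) imply ours. Their C(1) gives **C**, their K(1), K(5) and K(6) give **K**, and their F(3) with the second bound of F(2) gives **F**. They assume $nh^4\to0$, and their condition $n^{-B}h^{-1}\to0$ with $B<1/2$ gives $nh^2\to\infty$.

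The constants are also theirs, since their $\sigma'$ is our $v$. We correct two misprints. The factor $(2\pi)^{-1}$ in their $\sigma_1^2$ belongs to the bivariate normal density only, as otherwise the integral diverges. The integral defining $J_n(p)$ is over $[0,T]$, as in their proof.

## 3. Main results

From now on $n$ is large and $C$ denotes constants independent of $n$ and of $x\in[0,T]$. All $O$ and $o$ terms are uniform in $x\in[0,T]$.

Let $\phi(z)=|z|^p$ and $\alpha=\min(p-1,1/2)$. Then

$$|\phi(z')-\phi(z)-\phi'(z)(z'-z)|\le C|z'-z|^{1+\alpha}(|z|+|z'|)^{p-1-\alpha}. \tag{3}$$

Indeed, by homogeneity we may take $|z|+|z'|=1$, and $\phi'$ is Hölder continuous of order $\alpha$ on $[-1,1]$.

Put $\varepsilon=n^{-1/4}$ and $\delta=(nh)^{-1/2}$. By **H**,

$$h=o(\varepsilon),\qquad \delta=o(\varepsilon),\qquad \delta=o(\sqrt h),\qquad \varepsilon^2=n^{-1/2}=o(h). \tag{4}$$

Define

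$$a(y)=\frac\nu y\,\mathbf 1\{y>\varepsilon\},\qquad k_x(y)=\delta\,a(y)K\Big(\frac{x-y}h\Big),\qquad \ell_x(y)=k_x(y)-\delta h f(x)a(y).$$

Let $M$ be a Poisson variable with mean $n$, independent of the observations, and set

$$X(x)=\sum_{i=1}^n\ell_x(Y_i),\qquad Z(x)=\sum_{i=1}^Mk_x(Y_i)-nEk_x(Y).$$

**Theorem 1.** *Let $1<p<\infty$. Under **C**, **K**, **F** and **H**,*

$$h^{-1/2}\{(nh)^{p/2}I_n(p)-m(p)\}\xrightarrow{\mathcal D}N(0,\sigma^2(p)).$$

Dividing by $\sigma(p)$, which their statement presupposes to be positive, gives Theorem 1 of Fakoor and Zamini (2017).

*Proof.* By **F**, the event $\Omega_n=\{\min_{i\le n}Y_i>\varepsilon\}$ fails with probability at most $nG(\varepsilon)\le Cn\varepsilon^5\to0$. On $\Omega_n$, (1) gives the identity

$$\sqrt{nh}\,\{f_n(x)-f(x)\}=\frac{\nu_n}{\nu}\,X(x). \tag{5}$$

The variable $\nu/Y$ has mean one and second moment $\int v<\infty$. Hence $\nu_n/\nu=1+O_P(n^{-1/2})=1+o_P(\sqrt h)$, and it suffices to prove

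$$h^{-1/2}\Big\{\int_0^T\phi(X)w\,dx-m(p)\Big\}\xrightarrow{\mathcal D}N(0,\sigma^2(p)). \tag{6}$$

Lemma 3(i) gives (6) with $Z$ in place of $X$, so we compare the two. By the definition of $\ell_x$,

$$X(x)-Z(x)=-\sqrt h\,\zeta f(x)+R(x), \tag{7}$$

where

$$\zeta=\frac1{\sqrt n}\Big\{\sum_{i=1}^Ma(Y_i)-nEa(Y)\Big\},\qquad R(x)=\sum_{i=1}^n\ell_x(Y_i)-\sum_{i=1}^M\ell_x(Y_i)+nE\ell_x(Y).$$

Given $M$, the variable $R(x)$ has mean $(2n-M)E\ell_x(Y)$ and variance $|M-n|\operatorname{Var}\ell_x(Y)$. Lemma 2 and (4) therefore give

$$ER(x)^2\le2\{nE\ell_x(Y)\}^2+\sqrt n\,E\ell_x(Y)^2=o(h),\qquad E\zeta^2=Ea(Y)^2\le C.$$

In particular, $E\{X(x)-Z(x)\}^2\le Ch$.

Now apply (3) with $z=Z(x)$ and $z'=X(x)$, and insert (7) in the linear term:

$$\int_0^T\{\phi(X)-\phi(Z)\}w\,dx=-\sqrt h\,\zeta\int_0^T\phi'(Z)fw\,dx+\int_0^T\phi'(Z)Rw\,dx+\Delta .$$

All moments of $X(x)$ and $Z(x)$ are uniformly bounded, by Lemma 2. Hölder's inequality, with exponent $2/(1+\alpha)$ on $|X-Z|^{1+\alpha}$, thus gives $E|\Delta|\le Ch^{(1+\alpha)/2}$. By the Cauchy–Schwarz inequality, the other two terms are $o(\sqrt h)$ in $L_1$. For the first we use Lemma 3(ii), and for the second the bound on $ER(x)^2$. The left side is therefore $o_P(\sqrt h)$, which proves (6). ∎

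Fakoor and Zamini (2017) obtained the next result for even integers $p$, under further conditions that include $nh^3/\log\log n\to\infty$.

**Theorem 2.** *Let $1<p<\infty$, and compute $m(p)$ and $\sigma^2(p)$ with the weight (2). Under **K**, **F** and **H**,*

$$h^{-1/2}\{(nh)^{p/2}J_n(p)-m(p)\}\xrightarrow{\mathcal D}N(0,\sigma^2(p)).$$

*Proof.* Let $W(x)=(x/\nu)^{p/2-1}\mathbf 1\{0<x\le T\}$. Then $EW(Y)^2<\infty$, and $W\,dG=w\,dx$ on $[0,T]$. By (5), on $\Omega_n$,

$$(nh)^{p/2}J_n(p)=(\nu_n/\nu)^{1+p/2}\int\phi(X)W\,dG_n .$$

Lemma 4 replaces $G_n$ by $G$ with error $O_P(\delta)=o_P(\sqrt h)$. The result follows from (6) and $\nu_n/\nu=1+o_P(\sqrt h)$. ∎

## Appendix

Throughout, $1<p<\infty$. Lemmas 2–4 assume **K**, **F** and **H**, and Lemma 3 also assumes **C**. Only Theorem 2 needs Lemma 4.

**Lemma 1.** *Let $k$ be a Borel function with $|k|\le b$, and put $s^2=nEk(Y)^2$. Let $L$ be a constant, or a Poisson variable independent of the observations, with $EL\le n$. Set $S=\sum_{i\le L}k(Y_i)-EL\cdot Ek(Y)$. Then:*

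*(i) $E|S|^q\le C_q(s+b)^q$ for every $q>0$;*

*(ii) if $L$ is Poisson with mean $n$, then $\big|E|S|^p-s^pE|N|^p\big|\le C_p\,b\,(s+b)^{p-1}$.*

*The constants depend only on $q$ and $p$, respectively.*

*Proof.* By scaling, we may assume $s>0$ and $s+b=1$. Write $\xi=k(Y)$.

(i) We have

$$Ee^{\pm S}\le\exp\{EL\cdot E(e^{\pm\xi}-1\mp\xi)\}\le e^{s^2}\le e .$$

The first step is an equality for Poisson $L$, and follows from $1+z\le e^z$ for constant $L$. The second uses $e^z-1-z\le z^2$ on $[-1,1]$.

(ii) The smooth function $\Phi(z)=E|z+N|^p$ satisfies $|\Phi'''(z)|\le C(1+|z|)^{(p-3)_+}$. To see this, split $|z|^p$ into a continuous function with compact support and a smooth function equal to $|z|^p$ for $|z|\ge1$. Differentiate the normal density in the first part, and the function itself in the second.

For $0\le t<1$, put $\rho=s\sqrt{1-t}$ and $H(t,z)=E|z+\rho N|^p=\rho^p\Phi(z/\rho)$. With $\gamma=(3-p)_+<2$,

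$$H_t=-\tfrac12s^2H_{zz},\qquad |H_{zzz}(t,z)|\le C\rho^{-\gamma}(1+|z|)^{(p-3)_+}.$$

Let $S_t=\sum_{i\le M_t}k(Y_i)-ntE\xi$, where $M_t$ is an independent Poisson process of rate $n$. The generator of $S_t$ maps a function $\psi$ to $nE\{\psi(z+\xi)-\psi(z)-\xi\psi'(z)\}$. Hence

$$\frac d{dt}EH(t,S_t)=nE\big\{H(t,S_t+\xi)-H(t,S_t)-\xi H_z(t,S_t)-\tfrac12\xi^2H_{zz}(t,S_t)\big\},$$

with $\xi$ independent of $S_t$. By Taylor's formula, part (i) and $nE|\xi|^3\le bs^2$, the absolute value of this derivative is at most

$$Cbs^2\rho^{-\gamma}\le Cb(1-t)^{-\gamma/2},$$

which is integrable on $(0,1)$. Finally, $EH(t,S_t)$ equals $s^pE|N|^p$ at $t=0$ and, by (i), tends to $E|S|^p$ as $t\uparrow1$. ∎

**Lemma 2.** *We have $Ea(Y)^2\le C$. Uniformly in $x,\,x+hu\in[0,T]$ and $y>0$,*

$$|k_x(y)|\le\frac{C\delta}{x+\varepsilon},\qquad |\ell_x(y)|\le C\delta a(y)\le\frac{C\delta}\varepsilon, \tag{A.1}$$

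$$nEk_x(Y)^2\le C(x+\varepsilon)^2,\qquad nEk_x(Y)k_{x+hu}(Y)=\kappa r(u)v(x)+O(h), \tag{A.2}$$

$$nE\ell_x(Y)=o(\sqrt h),\qquad nE\ell_x(Y)^2\le C. \tag{A.3}$$

*For every $q>0$, the $q$th absolute moments of $Z(x)$ and of $\sum_{i\le j}\ell_x(Y_i)$, $j\le n$, are bounded uniformly in $x$, $j$ and $n$.*

*Proof.* By **F**, $f(0)=f'(0)=0$. Thus $f'$ and $v(x)=\nu\int_0^1f'(tx)\,dt$ are Lipschitz on $(-\infty,\tau]$, and $v(x)\le Cx^2$ there. Also

$$a\,dG=\mathbf 1\{y>\varepsilon\}f\,dy,\qquad a^2\,dG=\mathbf 1\{y>\varepsilon\}v\,dy,$$

so $Ea(Y)^2\le\int v<\infty$. By (4), we may assume $Ah\le\varepsilon\le\tau-T$.

If $k_x(y)\ne0$, then $y>\varepsilon$ and $x+\varepsilon\le y+Ah+\varepsilon\le3y$. This gives the first bound in (A.1). The second is immediate.

Next,

$$nEk_x(Y)k_{x+hu}(Y)=\int K(t)K(t+u)\,v(x-ht)\,\mathbf 1\{x-ht>\varepsilon\}\,dt .$$

For $u=0$ this is at most $C(x+\varepsilon)^2$. For any $u$, dropping the indicator costs $O(\varepsilon^2)=o(h)$, and replacing $v(x-ht)$ by $v(x)$ costs $O(h)$. This proves (A.2).

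Similarly,

$$nE\ell_x(Y)=\sqrt{nh}\int_\varepsilon^\infty\Big\{\frac1hK\Big(\frac{x-y}h\Big)-f(x)\Big\}f(y)\,dy .$$

Taken over the whole line, the integral is $\int K(t)\{f(x-ht)-f(x)\}\,dt=O(h^2)$, by **K**. The omitted part is $O(\varepsilon^3)$. Since $\sqrt n\,(h^2+\varepsilon^3)\to0$, the first part of (A.3) follows. The second holds because $nE\ell_x(Y)^2\le2nEk_x(Y)^2+2hf(x)^2Ea(Y)^2$.

The moment bounds now follow from Lemma 1(i), since $\delta/\varepsilon\to0$. ∎

**Lemma 3.** *As $n\to\infty$:*

*(i) $h^{-1/2}\{\int_0^T\phi(Z)w\,dx-m(p)\}\xrightarrow{\mathcal D}N(0,\sigma^2(p))$;*

*(ii) $\int_0^T\phi'(Z)fw\,dx\to0$ in mean square.*

*Proof.* The points $Y_1,\dots,Y_M$ form a Poisson process, and $Z(x)$ depends only on those in $(x-Ah,x+Ah)$. Hence the restrictions of $Z$ to sets at mutual distance at least $2Ah$ are independent.

Fix $x\in(0,T)$ and $u$, and let $\xi=\lambda_1k_x(Y)+\lambda_2k_{x+hu}(Y)$. By (A.1) and (A.2), the characteristic function of $(Z(x),Z(x+hu))$ at $(\lambda_1,\lambda_2)$ is

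$$\exp\{nE(e^{i\xi}-1-i\xi)\}=\exp\{-\tfrac12nE\xi^2+O(\delta/\varepsilon)\}.$$

Using (A.2) again,

$$(Z(x),Z(x+hu))\xrightarrow{\mathcal D}\sqrt{\kappa v(x)}\,(N,N_u). \tag{A.4}$$

By the moment bounds of Lemma 2, expectations of continuous functions of polynomial growth converge as well, and stay uniformly bounded.

Since $\phi'$ is odd, (A.4) gives $E\phi'(Z(x))\to0$. The integral in (ii) thus has mean tending to zero, by bounded convergence. Its variance is $O(h)$, because covariances vanish beyond distance $2Ah$. This proves (ii). We prove (i) in three steps.

*The mean.* Put $s(x)^2=nEk_x(Y)^2$. Lemma 1(ii), (A.1) and (A.2) give, with $t=x+\varepsilon$,

$$\int_0^T\big|E\phi(Z(x))-s(x)^pE|N|^p\big|\,dx\le C\int_\varepsilon^{T+1}(\delta t^{p-2}+\delta^pt^{-p})\,dt\le C\delta\{1+(\delta/\varepsilon)^{p-1}\}.$$

This is $o(\sqrt h)$ by (4). Moreover, (A.2) gives $s(x)^p=\{\kappa v(x)\}^{p/2}+O(h^{\min(p/2,1)})$, and this error is $o(\sqrt h)$ because $p>1$. Therefore

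$$\int_0^TE\phi(Z)\,w\,dx=m(p)+o(\sqrt h). \tag{A.5}$$

*The variance.* For a Borel set $B\subset[0,T]$ of length $|B|$, let

$$V(B)=h^{-1/2}\int_B\{\phi(Z)-E\phi(Z)\}w\,dx .$$

Local dependence and Minkowski's inequality give, respectively,

$$EV(B)^2\le C|B|,\qquad EV(B)^4\le Ch^{-2}|B|^4. \tag{A.6}$$

Taking $w=0$ outside $[0,T]$, we get from (A.4) and bounded convergence

$$EV([0,T])^2=\int_0^T\!\!\int_{-2A}^{2A}\operatorname{Cov}\{\phi(Z(x)),\phi(Z(x+hu))\}\,w(x)w(x+hu)\,du\,dx\longrightarrow\sigma^2(p).$$

If $\sigma^2(p)=0$, this and (A.5) already prove (i).

*Normality.* Cut $[0,T]$ into consecutive intervals of lengths alternately $h^{3/4}$ and $2Ah$, the last possibly shorter. The intervals of the second kind have total length $O(h^{1/4})$. By (A.6), their contribution to $V([0,T])$ tends to zero in mean square.

The $O(h^{-3/4})$ intervals $B_j$ of the first kind give independent centered variables $V(B_j)$. Their variances sum to $\sigma^2(p)+o(1)$, and $\sum_jEV(B_j)^4=O(h^{1/4})$ by (A.6). Lyapunov's theorem gives $V([0,T])\xrightarrow{\mathcal D}N(0,\sigma^2(p))$. Together with (A.5), this proves (i). ∎

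**Lemma 4.** *Let $W\ge0$ be a fixed Borel function vanishing outside $[0,T]$, with $EW(Y)^2<\infty$. Then*

$$E\Big|\int\phi(X)W\,d(G_n-G)\Big|=O(\delta).$$

*Proof.* Let $X^i$ be the sum $X$ without its $i$th term, and $X^{12}$ the sum without its first two terms. For $X^*$ equal to any of these, the mean value theorem and Lemma 2 give

$$E\{\phi(X^*(x)+\ell_x(y))-\phi(X^*(x))\}^2\le C\delta^2a(y)^2 \tag{A.7}$$

for all fixed $x\in[0,T]$ and $y>0$. Define

$$U_i=\phi(X^i(Y_i))W(Y_i)-\int\phi(X^i)W\,dG .$$

Since $X^i$ is independent of $Y_i$, conditioning on $Y_i$ and using (A.7) gives

$$E\Big|\int\phi(X)W\,d(G_n-G)-\frac1n\sum_{i=1}^nU_i\Big|\le C\delta\,\{E[a(Y)W(Y)]+Ea(Y)\,EW(Y)\}\le C\delta .$$

Define $U_1'$ and $U_2'$ like $U_1$ and $U_2$, but with $X^{12}$ in place of $X^1$ and $X^2$. Both $U_2$ and $U_2'$ have conditional mean zero given $(Y_j)_{j\ne2}$, and $U_1'$ does not involve $Y_2$. The same holds with the two indices exchanged. Hence

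$$EU_1U_2=E(U_1-U_1')(U_2-U_2')\le E(U_1-U_1')^2\le\int E\{\phi(X^1(x))-\phi(X^{12}(x))\}^2W(x)^2\,dG(x).$$

By (A.7), the right side is at most $C\delta^2$. Since also $EU_1^2\le C$, we obtain $E(n^{-1}\sum_iU_i)^2\le C/n+C\delta^2\le C\delta^2$. ∎
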